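# From an Interior Point to a Stable Corner Point: Ordered Crossover and the Limits of Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crossover converts an interior solution of a linear program into a feasible basis. We ask when that basis can be guaranteed to be well conditioned in the scaling of the interior solution. For network flows with $n$ arcs, we convert any strictly positive feasible flow, in $O(n\log^2 n)$ operations, into a feasible spanning tree that meets every exchange condition of a maximum spanning tree up to a factor equal to the cycle rank. This factor is best possible. For general matrices the guarantee is polynomial in $n$ and the circuit imbalance.

Our main result is that, on general matrices, no perturbation of the objective chosen from approximate data gives a polynomial guarantee. We construct well-conditioned problems with $n$ variables, a common matrix, and arbitrarily close right-hand sides. Each has a well-conditioned feasible basis. Yet for every objective chosen independently of the random right-hand side, with probability at least $1-2^{-n^{1/10}}$, either the optimum is not unique or every optimal basis has a tableau entry of at least $2^{n^{1/10}}$. The lower bound concerns exactly feasible bases.

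**Key words:** linear programming; crossover; condition number; network flow problem; perturbation

## 1. Introduction

Interior-point and first-order methods for a linear program (LP) usually stop away from the vertices. Branching, cutting planes and sensitivity analysis require a basic feasible solution (BFS), which a *crossover* method supplies. These applications then compute with the inverse of the basis matrix, so its conditioning matters.

Consider

$$\min\ c^\top x\quad\text{s.t.}\quad Ax=b,\ x\ge 0, \tag{1}$$

where $A\in\mathbb R^{m\times n}$ has rank $m$ and $\nu:=n-m\ge1$. A basis $B$ has the tableau $T=A_B^{-1}A$, with rows indexed by $B$. For $x>0$, define the *scaled condition* of $B$ as

$$\sigma(B,x):=\max_{i\in B,\ j\notin B}\ |T_{ij}|\,\frac{x_j}{x_i}.$$

It is invariant under row operations and rescaling of variables. With $X=\operatorname{diag}(x)$, it also bounds how far the basis is from the matrix of the interior-point normal equations:

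$$A_BX_B^2A_B^\top\ \preceq\ AX^2A^\top\ \preceq\ (1+m\nu\sigma^2)\,A_BX_B^2A_B^\top .$$

### 1.1 Challenges for Current Crossover Approaches

**Crossover in LP solvers.** Megiddo (1991) and Bixby and Saltzman (1994) reach a basis by pushing variables to their bounds. Liu and Lu (2024) replace the pivots by least-squares directions. Mehrotra (1991) instead perturbs the objective so that the optimum becomes unique. Ge, Wang, Xiong and Ye (2021), whose work is our starting point, calibrate a random perturbation to a central-path point and prove that the resulting vertex costs no more than that point. To our knowledge, none of these analyses bounds the conditioning of the output.

**Conditioning and feasibility.** Good bases always exist if feasibility is ignored. A maximum-volume basis of $AX$ has $\sigma\le1$, which underlies the preconditioner of Schork and Gondzio (2020). Monteiro, O'Neal and Tsuchiya (2004) bound the quality of a maximum-weight basis in terms of $A$ alone. Neither basis need be feasible.

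Natural matrices can also have exponentially ill-conditioned bases (Bondar and Vavasis 2026), though this does not show that a crossover must return one. Random perturbation of the right-hand side has a regularizing effect (Kelner and Spielman 2006, Bach et al. 2025), but it changes the feasible region.

### 1.2 Minimum Cost Flow Problem

Suppose $A$ is the incidence matrix of a connected digraph, with one row removed. Bases are then spanning trees. The inequality $\sigma(B,x)\le K$ says that no nontree arc carries more than $K$ times the flow of a tree arc on its fundamental cycle. Thus $\sigma\le1$ characterizes maximum spanning trees for the weights $x$.

The tree-based method of Ge et al. builds a spanning tree from a ranking of the arcs and then pivots to feasibility. They point out that these pivots may carry the tree far from the ranking. We show how to prevent this when arcs are ranked by flow.

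### 1.3 Our Contributions

- **A stable pivoting crossover.** From any feasible $x>0$, at most $\nu$ pivots give a feasible basis with $\sigma\le\kappa^2\nu$, where $\kappa$ is the circuit imbalance of $A$ (Theorem 1). On networks, $\kappa=1$, the bound is sharp, and the method takes nearly linear time. Variants preserve the objective guarantee or give an optimal basis.
- **An exponential lower bound for perturbation crossover.** A suitable perturbation also gives a bound polynomial in $n$ and $\kappa$ (Proposition 1). Without control of $\kappa$, every rule that selects the objective from an approximation of $b$ can fail exponentially, although a good basis exists (Theorem 2). The rule may be randomized, computationally unbounded, and run in many concurrent copies.

The lower bound does not cover rules that read $b$ exactly or adapt to earlier exact solves. It also does not cover methods that accept slightly infeasible bases.

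### 1.4 Outline

Section 2 collects preliminaries. Section 3 treats pivoting, and Section 4 treats perturbation.

### 1.5 Notation

We write $[n]=\{1,\dots,n\}$, and $\mathbf 1$ is the all-one vector. For a linear form $g$ with nonnegative coefficients, $|g|:=g(\mathbf 1)$. An *optimal basis* is both primal and dual feasible.

## 2. Preliminaries

**Circuit imbalance.** Let $\kappa=\kappa(A)\ge1$ be the largest absolute value of a tableau entry over all bases. Let $\kappa^*$ be the infimum of $\kappa(AD)$ over positive diagonal matrices $D$ (Dadush et al. 2020). Totally unimodular matrices have $\kappa=1$.

**Elementary vectors.** A nonzero vector of $\ker A$ with minimal support is *elementary*. Its nonzero entries differ in absolute value by a factor of at most $\kappa$. For $j\notin B$, the direction $g^j$ with $g^j_j=1$, $g^j_i=-T_{ij}$ for $i\in B$, and zeros elsewhere is elementary. Every $w\in\ker A$ is a *conformal* sum of elementary vectors, meaning that each nonzero entry of a summand has the sign of the corresponding entry of $w$ (Rockafellar 1969).

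**Central path.** If (1) and its dual are strictly feasible, the central path $(x(\mu),s(\mu))$ satisfies $x_j(\mu)s_j(\mu)=\mu$ for all $j$. As $\mu\to0$, it converges to a strictly complementary optimal pair.

## 3. Network Crossover Method

We begin with an example. Join two nodes by $\nu$ parallel arcs of flow $1$ and one opposite arc of flow $\nu-\epsilon$, where $0<\epsilon<1$. The net flow is $\epsilon$, so every feasible tree consists of one unit arc and has $\sigma\ge\nu-\epsilon$. Hence no method can guarantee a factor below $\nu$.

### 3.1 Ordered Basis Identification

The method below attains this factor. It is the classical push procedure with two ordering rules: push the lightest remaining variable, and let the heaviest eligible variable enter.

**Algorithm 1.** Given a feasible $x>0$, number the columns so that $x_1\le\dots\le x_n$.

1. Build a basis $B$ greedily, scanning the columns $n,n-1,\dots,1$. Set $S\leftarrow[n]\setminus B$ and $f\leftarrow x$.
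2. While $S\neq\emptyset$:
   - Let $j=\min S$. Move $f$ along $-g^j$ or $+g^j$ as far as feasibility allows. The sign is specified in Theorem 1.
   - If $f_j=0$, delete $j$ from $S$.
   - Otherwise some $i\in B$ has $f_i=0$ and $T_{ij}\ne0$. Let $k=\max\{l\in S:T_{il}\ne0\}$. Delete $i$ from $B$, and move $k$ from $S$ to $B$.

**Theorem 1.** *Under each sign rule below, Algorithm 1 ends after $\nu$ iterations with a feasible basis $B$ and its BFS $f$.*

*(a) If every move is along $-g^j$, then $\sigma(B,x)\le\kappa^2\nu$.*

*(b) Let $s>0$ be a dual feasible slack, and put $\Gamma=x^\top s/\min_kx_ks_k$, so that $\Gamma=n$ on the central path. If the signs are chosen so that no move increases the cost, then $c^\top f\le c^\top x$ and $\sigma(B,x)\le\kappa^2\nu\Gamma$.*

*For a network matrix as in Section 1.2, either version takes $O(n\log^2n)$ arithmetic operations and comparisons.*

**Proof.** Every iteration removes from $B\cup S$ one column of value zero, and that value never changes again. So the final $f$ is the BFS of the final basis. The moves in (a) are finite because $f_j\ge0$. In (b), $s^\top f\le s^\top x$ throughout, so $f_k\le\Gamma x_k$ for all $k$ and the moves are again finite.

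We first show the invariant

$$i\in B,\quad l\in S,\quad T_{il}\ne0\quad\Longrightarrow\quad i>l. \tag{2}$$

It holds for the greedy basis. After a pivot on $(i,k)$, the new row $k$ satisfies (2) by the choice of $k$. Any other row $i'$ has entries $T_{i'l}-T_{i'k}T_{il}/T_{ik}$. If such an entry is nonzero, then either $T_{i'l}\neq0$, so that $i'>l$, or $T_{i'k}T_{il}\ne0$, so that $i'>k>l$.

Now fix $i$ in the final basis and $j$ outside it, with $T_{ij}\ne0$ in the final tableau. Consider the first moment at which $S$ contains no index $\le i$. Column $i$ is never deleted, so it is basic at this moment. By (2), its row vanishes on $S$, and later pivots leave this row unchanged. Hence $j$ has already been deleted, and $f_j=0$.

Every earlier move pushed an index $k\le i$. A move that changes the pushed variable by $\lambda$ changes every coordinate by at most $\kappa\lambda$. Therefore $x_j\le\kappa\Lambda$, where $\Lambda$ is the total length of the earlier moves.

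In (a), a variable $k\in S$ changes only when it is pushed, and then it decreases. Its moves have total length at most $x_k\le x_i$. At most $\nu$ variables are ever pushed, so $\Lambda\le\nu x_i$. In (b), there are at most $\nu$ moves, each of length at most $\Gamma x_i$. Both bounds now follow from $|T_{ij}|\le\kappa$.

For networks, (2) says that $B$ is the maximum spanning tree of the undeleted arcs. The entering arc is thus the replacement edge in a deletions-only spanning forest problem. All replacements can be found in $O(n\log^2n)$ total time (Holm, de Lichtenberg and Thorup 2001). Dynamic trees perform each cycle-cost evaluation, ratio test, flow update and exchange in $O(\log n)$ amortized time (Sleator and Tarjan 1983). ∎

### 3.2 Extension to General LP Problems

Since $\sigma$ is invariant under rescaling and there are finitely many bases, every feasible $x>0$ admits a feasible basis with $\sigma\le(\kappa^*)^2\nu$. Applying the method to both optimal faces gives an optimal basis.

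**Corollary 1.** *If (1) and its dual are strictly feasible, some optimal basis $B$ satisfies $\limsup_{\mu\to0}\sigma(B,x(\mu))\le(\kappa^*)^2n$.*

**Proof.** By scale invariance, it suffices to prove the bound with $\kappa$. Let $(x,s)$ be the limit of the central path, with supports $P$ and $D$. Apply Theorem 1(a) to $A_P$ and $x_P$, dropping redundant rows. This gives a basis $B_P$ of the columns in $P$ whose cone contains $b$. Here and below, the case of a trivial kernel needs no pivots.

Write $W=\{(A^\top y)_D:A_P^\top y=0\}$ as $\ker C$. If $B_D\subseteq D$ completes $B_P$ to a basis of $A$ with tableau $T$, then

$$W=\Big\{w:\ w_j=\sum_{i\in B_D}T_{ij}w_i\ \text{ for all } j\in D\setminus B_D\Big\}.$$

The bases of $C$ are exactly the sets $D\setminus B_D$ of this kind, so $\kappa(C)\le\kappa$. Apply Theorem 1(a) to $C$ and $s_D$. It yields $B_D$ and a dual feasible slack that vanishes on $P\cup B_D$. Thus $B=B_P\cup B_D$ is optimal.

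For $i,j\in P$, the first application bounds $|T_{ij}|x_j/x_i$. For $i,j\in D$, the second bounds $|T_{ij}|s_i/s_j$, and $x_j(\mu)/x_i(\mu)\to s_i/s_j$. If $i\in P$ and $j\in D$, the ratio $x_j(\mu)/x_i(\mu)$ tends to zero. If $i\in D$ and $j\in P$, then $T_{ij}=0$. ∎

## 4. Perturbation Crossover Method

A perturbation crossover chooses a new objective and returns an optimal basis for it. On an optimal face the original objective is constant, so any new objective is admissible. We allow this full freedom.

### 4.1 A Graded Perturbation

When $\kappa$ is small, an approximate ranking of the variables is enough. The proof is a proximity argument in the style of Cook et al. (1986).

**Proposition 1.** *Let $x>0$ be feasible, and suppose $x_k\le\lambda x_i$ whenever $k\le i$. Every optimal basis for the objective $p_k=(2\kappa)^{-k}$ satisfies $\sigma(B,x)\le\lambda\kappa^2n$.*

**Proof.** For an elementary vector $g$, the sign of $p^\top g$ is that of the first nonzero entry of $g$. Let $f$ be the BFS of an optimal basis $B$. Fix $i\in B$ and $j\notin B$ with $T_{ij}\ne0$.

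Decompose $f-x$ conformally. For each summand $g$, the point $f-g$ is feasible, so the first nonzero entry of $g$ is negative. By conformality, the summands that start at index $k$ have entries there of total magnitude at most $x_k$.

Let $f'$ be $x$ plus the summands that start at an index $\le i$. Then $f'$ is feasible, agrees with $f$ on $[i]$, and satisfies $\|f'-x\|_\infty\le\kappa\lambda nx_i$.

We also have $f'-f=\sum_{l\notin B}f'_lg^l$. By dual feasibility, every $g^l$ starts with a positive entry, and $g^j$ starts at an index $\le i$. If $f'_j>0$, the earliest starting index in this sum would give a positive entry of $f'-f$ in $[i]$. Hence $f'_j=0$ and $x_j\le\kappa\lambda nx_i$. Finally, use $|T_{ij}|\le\kappa$. ∎

### 4.2 An Exponential Lower Bound

Write $\tau(B):=\sigma(B,\mathbf 1)$ for the largest absolute tableau entry in a nonbasic column.

**Theorem 2.** *For infinitely many $n$ there is a rational matrix $A$ with $n$ columns and condition number at most $2n$ that has the following property. For every $\delta\in(0,\frac12)$ there is a finitely supported random vector $b$ with $\|b-A\mathbf 1\|_\infty\le\delta$ such that:*

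*(a) The set $\{x\ge0:Ax=b\}$ is always bounded and contains a point $x$ with $\|x-\mathbf 1\|_\infty\le\delta$.*

*(b) There is always a feasible basis with $\tau(B)\le n$.*

*(c) For every fixed objective, with probability at least $1-2^{-n^{1/10}}$, there is an optimal vertex all of whose bases have $\tau(B)\ge2^{n^{1/10}}$.*

*The data have bit size polynomial in $n$ and $\log(1/\delta)$.*

For the point $x$ in (a), $\sigma(B,x)$ and $\tau(B)$ agree within a factor of $3$. Averaging and a union bound give the following consequence.

**Corollary 2.** *Let a randomized rule receive $A$, $\delta$, the original objective, and the $\delta$-accurate data $A\mathbf 1$ and $\mathbf 1$ in place of $b$ and $x$. Let it output at most $2^{n^{1/10}/2}$ objectives. Then some $b$ in Theorem 2 has this property: with probability at least $1-2^{-n^{1/10}/2}$, every output objective either has several optimal solutions or has only optimal bases with $\tau(B)\ge2^{n^{1/10}}$.*

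The feasible region will be a simplex with some faces shaved off at successively smaller scales. At each scale, many nearly parallel constraints have a coefficient that alternates between two values. When two neighboring constraints are tight, a change in one slack forces a much larger change in another, and these factors multiply along a chain. Hidden random grid offsets prevent the objective from breaking the chain.

The separation of scales follows deformed products (Amenta and Ziegler 1999). The amplification is that of composed sawtooth functions, as in Telgarsky (2016). We first record the effect of a single scale. Let $\phi(\alpha)=\alpha/(1+\alpha)$.

**Lemma 1.** *Let $0<\alpha_1<\dots<\alpha_L$, $\beta_1,\dots,\beta_L\ge0$ and $\epsilon>0$. Let $w_z,w',w_u>0$ satisfy $w_u>w_z\max_l\beta_l$ and $w'/w_z\notin\{\alpha_1,\dots,\alpha_L\}$. The problem*

$$\min\ w_zz+w'u'+w_uu\quad\text{s.t.}\quad z+\alpha_lu'+\beta_lu\ge\epsilon\phi(\alpha_l)\ \ (l\in[L]),\qquad z,u',u\ge0$$

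*has a unique optimum, proportional to $\epsilon$. Exactly three constraints are tight. They are linearly independent and have positive multipliers. One is $u\ge0$, with multiplier at most $w_u$. The other two are:*

- *(low) $z\ge0$ and row $1$, if $w'/w_z<\alpha_1$;*
- *(middle) rows $l$ and $l+1$, if $\alpha_l<w'/w_z<\alpha_{l+1}$;*
- *(high) $u'\ge0$ and row $L$, if $w'/w_z>\alpha_L$.*

*The same holds, with two tight constraints, if $u$ is omitted.*

**Proof.** Set $u=0$. In the middle case, let the line $\alpha\mapsto z+\alpha u'$ meet the graph of $\epsilon\phi$ at $\alpha_l$ and $\alpha_{l+1}$. In the low case, let it meet the graph at $0$ and $\alpha_1$. In the high case, let it be the constant $\epsilon\phi(\alpha_L)$. Since $\phi$ is increasing and strictly concave with $\phi(0)=0$, all other constraints are strict.

In the middle case, the row multipliers solve

$$\pi_l+\pi_{l+1}=w_z,\qquad\alpha_l\pi_l+\alpha_{l+1}\pi_{l+1}=w'. \tag{3}$$

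In the low case take $\pi_1=w'/\alpha_1$, and in the high case take $\pi_L=w_z$. These multipliers are positive and sum to at most $w_z$, and the resulting multipliers of the tight bounds are positive. This certifies optimality and uniqueness. ∎

### 4.3 The Construction

Fix a large integer $h$, and put

$$K=6(h+1),\quad\rho=1+\tfrac1K,\quad\gamma=\tfrac1{4K},\quad N=256K^2,\quad\alpha_i=\big(1+\tfrac1N\big)^i.$$

Let $\chi_i=1$ for even $i$ and $\chi_i=2$ for odd $i$.

**The matrix.** The vector $v\in\mathbb R^d$, with $d=2h(h+1)$, is split into $h$ *chains*. Each chain consists of pairs $(v_t,v_t')$ for $t=0,\dots,h$. In each chain define:

- the *pair forms* $\ell_{t,a}=v_t+\rho^av'_t$, for integers $|a|\le K(h+1)$;
- the *link forms* $\ell_{t,a}+\alpha_i\ell_{s,a'}+\gamma\chi_i\ell_{t,a+K-1}$, for $|s-t|=1$, integers $|i|\le N(3h+2)$, and all $a,a'$ for which the three pair forms exist.

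Since $2\le\rho^K\le e$, we have

$$1\le|\ell_{t,a}|\le4^{h+1},\qquad\max_i\alpha_i=1/\min_i\alpha_i\ge2^h4^{h+1}. \tag{4}$$

The constraints are $v\ge0$, $\mathbf 1^\top v=d$, and $g(v)\ge f_g$ for each pair or link form $g$. In standard form, the last is written as $g(v)/|g|-x_g=f_g/|g|$ with $x_g\ge0$. This defines $A$, and $n=\Theta(h^9)$.

We have $\|A\|_F^2\le2n$. One column of $v$ together with the slack columns forms a matrix that is its own inverse and has squared Frobenius norm at most $2n$. So the condition number of $A$ is at most $2n$.

**The right-hand side.** Each chain is given a uniformly random direction, and each pair a uniformly random offset $o_t\in\{0,\dots,K-1\}$, all independently. From now on, number the pairs of a chain $0,\dots,h$ in its chosen direction. For a small rational $\eta>0$, set the thresholds as follows.

- *Level 1.* If $a\equiv o_t$ or $a\equiv o_t+1\pmod K$, the form $\ell_{t,a}$ has threshold $f_{t,a}=\eta\phi(\rho^a)$.
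- *Level $t+1$, for $1\le t\le h$.* If $s=t-1$, $a\equiv o_t+1$ and $a'\equiv o_{t-1}$, the link form has threshold
$$f_{t,a}+\alpha_if_{t-1,a'}+\gamma\chi_if_{t,a+K-1}+\eta^{t+1}\phi(\alpha_i).$$
- Every other form has threshold $-\eta$, so its constraint is never tight.

Call the constraints with a level *active*. An active link constraint requires a positive combination of three pair slacks to be at least $\eta^{t+1}\phi(\alpha_i)$.

The coordinates of each basic solution are polynomials in $\eta$, with coefficients of polynomial bit size by Cramer's rule. So there is $\eta_0=2^{-\operatorname{poly}(n)}$ such that none of them changes sign on $(0,\eta_0]$. Dual feasibility does not involve $\eta$. Hence the feasible bases, the optimal bases and their tight constraints are the same throughout this interval.

We take $\eta=\min\{\eta_0,\delta/2\}$, rounded down to a power of two. In the proof we may therefore let $\eta\to0$ with everything else fixed.

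### 4.4 Proof of Theorem 2

**Part (a).** The region is bounded because $v$ lies in a simplex. Every threshold satisfies $|f_g|\le2\eta|g|$, and $A\mathbf 1=(d,0,\dots,0)^\top$. So $\|b-A\mathbf 1\|_\infty\le\delta$, and $v=\mathbf 1$ gives the required point.

**Part (b).** Single out one pair. Set its second variable to zero, and let its first variable absorb the equation $\mathbf 1^\top v=d$. In every other pair, make $\ell_{t,o_t}$ and $\ell_{t,o_t+1}$ tight.

By Lemma 1, all other bounds and pair constraints have slack $\Omega(\eta)$. An active link constraint involves both $\ell_{t,a}$ and $\ell_{t,a+K-1}$, which are not both tight. So it is strict too. We obtain a vertex with exactly $d-1$ tight inequalities.

Raising one nonbasic variable by $1$ changes the variables of its pair by at most $12K$ and $4K$, and the absorbing variable by at most $16K$. Each $x_g$ changes by a weighted average of the changes in $v$. Thus $\tau\le16K\le n$.

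**Part (c).** We proceed in five steps.

*Step 1: Reduction to one chain.* After eliminating the slack variables, the objective is a linear function $c$ of $v$, independent of $b$, plus a constant. There are finitely many outcomes and bases. So every vertex that is optimal for a sufficiently close objective is also optimal for $c$. We may therefore assume that $c$ avoids any given finite union of hyperplanes.

Subtract a multiple of $\mathbf 1^\top v$, so that one variable $v_*$ has cost zero and all others have positive cost. Every pair of weights used below in Lemma 1 consists of two coordinates of $c$ in one of finitely many bases. We may thus assume that their ratio is never a grid value.

Call a chain *ordinary* if it does not contain $v_*$. Each chain has a feasible point of size $O(\eta)$, so at an optimum all variables other than $v_*$ are $O(\eta)$. Hence $v_*=d-O(\eta)$, and no inequality involving $v_*$ is tight. Since $v_*$ absorbs the equation at no cost, every optimum restricts to an optimum of each ordinary chain under that chain's own inequalities.

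*Step 2: Thin families.* Regard the coordinates as forms too. Call a family of forms on a chain *thin* if some $\xi\ne0$ supported on the chain satisfies

$$|g(\xi)|\le2^{-h}|g|\,\|\xi\|_\infty\quad\text{for every $g$ in the family.}$$

A thin family stays thin when nonnegative combinations of its members are added.

Suppose the forms of an ordinary chain that are tight at an optimal vertex are thin. Extend $\xi$ by a value at $v_*$ so that $\mathbf 1^\top\xi=0$, and by the slack entries $g(\xi)/|g|$. This gives a vector in $\ker A$. For any basis of the vertex, its $d-1$ nonbasic entries are at most $2^{-h}$ times some basic entry in absolute value. Therefore

$$\tau(B)\ge2^h/d. \tag{5}$$

We will use one criterion repeatedly. In a basis of forms, replace $g_0$ by a nonnegative combination $g$ of the basis in which $g_0$ has coefficient $\lambda>0$. Then

$$\lambda|g_0|\le2^{-h}|g|\quad\Longrightarrow\quad\text{the new family is thin.} \tag{6}$$

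To see this, choose $\xi$ with $g_0(\xi)=1$ on which the other basis forms vanish. Then $g(\xi)=\lambda\le\lambda|g_0|\|\xi\|_\infty$.

*Step 3: Favorable chains.* Let $c_t$ and $c'_t$ be the costs of $v_t$ and $v'_t$, and put $\lambda_t=\log_\rho(c'_t/c_t)$. Call an ordinary chain *favorable* if $c_h\ge c_0$ and

$$(\lambda_t-o_t)\bmod K\in[2,K-1]\qquad\text{for }t=0,\dots,h. \tag{7}$$

The random direction gives $c_h\ge c_0$ with probability at least $\frac12$. For each pair, at most three offsets violate (7), so (7) holds with probability at least $1-3(h+1)/K=\frac12$. Thus some chain is favorable with probability at least $1-(3/4)^{h-1}$. Fix such a chain. It remains to show that its tight forms are thin.

*Step 4: Adding one level at a time.* Let $v^r$ be optimal for the chain under the bounds and the constraints of level at most $r$. We maintain the following statement.

> $(H_r)$: The tight forms at $v^r$ are a basis $G_r$, the objective is a strictly positive combination of them, and all other slacks among these constraints are $\Omega(\eta^r)$.

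If $(H_r)$ holds for some $r\ge1$ and $G_r$ is thin, we are done, for the following reason. The point $v^r+\eta^{r+1}\mathbf 1$ satisfies all constraints of the chain. Since the multipliers are positive, every optimum of the full chain lies within $O(\eta^{r+1})$ of $v^r$. Its tight bounds and tight constraints of level at most $r$ therefore belong to $G_r$. A tight constraint of higher level has three pair slacks of size $O(\eta^{r+1})$, so its form is a nonnegative combination of $G_r$. Hence the tight forms are thin.

At level 1, apply Lemma 1 without $u$ to each pair. This proves $(H_1)$. The extreme active values of $\rho^a$ are at most $2^{-h}$ and at least $2^h$. So if some pair is in the low or high case, $G_1$ is thin by (6).

Otherwise, (7) shows that the tight forms of pair $t$ are

$$z_t=\ell_{t,a_t},\qquad u_t=\ell_{t,a_t+K-1},\qquad\text{where } a_t\equiv o_t+1,\quad1\le\lambda_t-a_t\le K-2.$$

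By (3), their multipliers sum to $c_t$, and each is at least

$$c_t\,\frac{\rho-1}{\rho^{K-1}-1}\ \ge\ \frac{c_t}{2K}. \tag{8}$$

Now let $1\le t\le h$, and assume $(H_t)$. Assume also that $G_t$ contains $u_{t-1}$ with a multiplier $w'\le c_{t-1}$, and contains $z_q,u_q$ for all $q\ge t$ with their level-1 multipliers. These assumptions hold for $t=1$.

A constraint of level $t+1$ that involves a pair form outside $G_t$ has slack $\Omega(\eta^t)$, and it stays strict after a move of size $O(\eta^{t+1})$. The remaining constraints of this level have the forms

$$z_t+\alpha_iu_{t-1}+\gamma\chi_iu_t .$$

Use the slacks of $G_t$ as coordinates. The problem is then that of Lemma 1, with $\epsilon=\eta^{t+1}$ and $\beta_i=\gamma\chi_i$, and the other coordinates stay at zero. The lemma's hypothesis holds because (8) gives $2\gamma w_z<c_t/(2K)\le w_u$.

This proves $(H_{t+1})$. The form $u_t$ remains tight with multiplier at most $c_t$, and the multipliers of later pairs are unchanged. In the low or high case, (4) and (6) show that $G_{t+1}$ is thin, and we stop. In the middle case, $z_t$ and $u_{t-1}$ are replaced by two link forms with indices $i_t$ and $i_t+1$, where

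$$\alpha_{i_t}<\frac{w'}{w_z}\le\frac{2Kc_{t-1}}{c_t}. \tag{9}$$

*Step 5: Amplification.* Suppose that all $h$ links are in the middle case. Choose $\xi$ with $u_h(\xi)=1$ on which all other forms of $G_{h+1}$ vanish. Subtracting the two tight link forms of level $t+1$ gives

$$\frac{\alpha_{i_t}}N\,|u_{t-1}(\xi)|=\gamma\,|u_t(\xi)|.$$

By (9),

$$c_{t-1}|u_{t-1}(\xi)|\ \ge\ \frac{\gamma N}{2K}\,c_t|u_t(\xi)|\ =\ 32\,c_t|u_t(\xi)|.$$

Multiplying over $t$ and using $c_h\ge c_0$, we obtain $|u_0(\xi)|\ge32^h$. By (4), $\|\xi\|_\infty\ge32^h/4^{h+1}\ge2^h$. Since $|u_h|\ge1$, the family $G_{h+1}$ is thin.

So (5) holds with probability at least $1-(3/4)^{h-1}$. Since $n=\Theta(h^9)$, for all large $h$ we have $2^h/d\ge2^{n^{1/10}}$ and $(3/4)^{h-1}\le2^{-n^{1/10}}$. ∎
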